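# Collaborative Alternating Minimization: A Short Proof of Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

*Task similarity* allows several users to pool their samples when they learn low-rank models. Magakyan, Reisizadeh, Park, Parrilo and Ozdaglar (2026) proved this for matrix linear regression: their algorithm CoAltMin finds the approximately shared row and column spaces at a geometric rate, up to an error set by the dissimilarity of the tasks. We give a short, self-contained proof of their theorem. One concentration inequality for multilinear maps replaces their three isometry properties. One scalar normal equation replaces their Kronecker-product analysis of the shared update. The algorithm is unchanged, and the proof yields weaker hypotheses and a smaller error bound.

## 1 Introduction

Low-rank adaptation fine-tunes a large model by adding a low-rank matrix to its weights (Hu et al., 2022). A single user may have too few samples to learn even this matrix. Magakyan et al. (2026) therefore proposed CoLoRA, in which user $i$ learns an update $U\Lambda^iV^\top$. The factors $U,V$ are common to all users, and only the small core $\Lambda^i$ is personal.

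Their main theorem concerns the linear regression version of this model, solved by alternating least squares. Its proof uses some twenty auxiliary statements. It establishes three isometry properties of the data, solves each least-squares problem in vectorized form, and bounds the resulting operators term by term. This leads us to ask:

> *How much of this machinery does the recovery guarantee need?*

We show that it suffices to test each least-squares problem in one direction. For the shared factors, that direction has rank one and is given by the top singular vectors of the error.

**Main contributions.**

- We derive every probabilistic estimate from one elementary inequality, Proposition 3.3. The deviation of the tasks from a shared model is *fixed*, so it adds just one dimension to a covering argument. No uniform bound over unrelated low-rank matrices is needed.
- We analyze the shared update through one scalar equation. We do not vectorize, invert an empirical operator, refactor the ground truth, or estimate the triangular factor of a QR decomposition.
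- We obtain both forms of the original theorem, the one in its main text and the explicit one in its appendix, with better dependence on the parameters.

## 2 Preliminaries

We write $\|\cdot\|$ for the spectral norm. For $U,U'\in\mathbb R^{d\times r}$ with orthonormal columns, let $P_U=UU^\top$ and
$$\operatorname{dist}(U,U')=\|(I-P_U)U'\|=\|P_U-P_{U'}\|.$$
This is a metric on $r$-dimensional subspaces, and $\sigma_r(U^\top U')^2=1-\operatorname{dist}(U,U')^2$.

### 2.1 Task similarity

There are $k$ users. User $i$ has an unknown matrix $M^i\in\mathbb R^{d\times d}$ of rank $r$, with compact SVD $U^i\Sigma^iV^{i\top}$. The user observes samples $(G,y)$ with $y=\langle G,M^i\rangle$. All entries of all the matrices $G$ are independent standard Gaussians.

**Definition 2.1** (Magakyan et al., 2026). The task similarity is
$$\xi=\frac1{\sqrt r}\min_{i,j}\min\big\{\|U^{i\top}U^j\|_F,\ \|V^{i\top}V^j\|_F\big\}.$$

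Put $\beta=\sqrt{r(1-\xi^2)}$. Fix any $U^*,V^*\in\mathbb R^{d\times r}$ with orthonormal columns such that
$$\operatorname{dist}(U^*,U^i)\le\beta,\qquad \operatorname{dist}(V^*,V^i)\le\beta\qquad\text{for all }i.\tag{1}$$
One such pair is $U^1,V^1$, since $\operatorname{dist}(U,U')^2\le r-\|U^\top U'\|_F^2$. We use task similarity only through (1).

With $\bar M=\frac1k\sum_iM^i$, the conditioning parameters are
$$\kappa=\frac{\max_i\|M^i\|}{\min_i\sigma_r(M^i)},\qquad \gamma=\frac{\max_i\|M^i\|}{\sigma_r(\bar M)},\qquad \varrho=\max(\kappa,\gamma).$$
All three are at least $1$, and we assume $\gamma<\infty$.

### 2.2 Collaborative AltMin

Each user has a large batch $(G^i_j,y^i_j)_{j\le N}$, which is reused throughout, and $T$ further batches of size $n$. Let $l^i(U,V,\Lambda)$ be the sum of $(y-\langle G,U\Lambda V^\top\rangle)^2$ over the large batch of user $i$. Let $l^i_t$ be the same sum over small batch $t$.

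> **Algorithm 1: CoAltMin** (Magakyan et al., 2026)
>
> Let $U_0\Sigma_0V_0^\top$ be a rank-$r$ truncated SVD of $\hat M=\frac1{kN}\sum_{i,j}y^i_jG^i_j$. For $t=0,\dots,T-1$:
>
> 1. $\Lambda^i_{t+1}=\arg\min_\Lambda l^i_t(U_t,V_t,\Lambda)$ for each $i$.
> 2. $\hat V_{t+1}=\arg\min_V\sum_i l^i(U_t,V,\Lambda^i_{t+1})$.
> 3. $\hat U_{t+1}=\arg\min_U\sum_i l^i(U,V_t,\Lambda^i_{t+1})$.
> 4. $U_{t+1},V_{t+1}$ are the orthonormal QR factors of $\hat U_{t+1},\hat V_{t+1}$.

Ties may be broken by any fixed measurable rule.

### 2.3 Related work

**Analysis of CoAltMin.** The closest work is Magakyan et al. (2026), and we know of no other proof of their theorem. We keep their outline, a spectral initialization followed by induction on the subspace distance. We also borrow two devices from them: the splitting of $M^i$ into a shared part and a deviation, and the comparison matrix called $W$ in Appendix B.3. We use none of their lemmas.

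**Matrix sensing.** The restricted isometry property (RIP) for matrices is due to Recht et al. (2010), and Candès and Plan (2011) proved it at the optimal sample size by a covering argument. Jain et al. (2013) analyzed alternating minimization as a perturbed power method, and the original analysis of CoAltMin builds on theirs. Testing an RIP inequality against rank-one matrices to obtain spectral-norm bounds is a known device; see Stöger and Soltanolkotabi (2021). Magakyan et al. use it for the initialization. Our treatment of the cores is the usual subspace-embedding argument for sketched least squares (Sarlós, 2006).

**Random tensors.** We cover each argument of a multilinear form separately, as Tomioka and Suzuki (2014) do for the spectral norm of a random tensor. The tuples $(U\Lambda^iV^\top)_i$ are tensors of low Tucker rank. Rauhut et al. (2017) proved an RIP for such tensors when each measurement sees the whole tensor, whereas here it sees one slice.

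**Shared representations.** Collins et al. (2021) and Ding et al. (2026) analyze iterative methods for vector regression with one shared factor. He et al. (2026) study federated LoRA with a shared row space. These works concern other models and algorithms.

## 3 Theoretical Understanding of CoAltMin

### 3.1 Theoretical results

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $\varepsilon,p\in(0,1)$ and $T\ge\log(1/\varepsilon)$. Suppose that*
$$N\ge Cr\max(\kappa^4,\gamma^2)\,\frac{dr+kr^2+\log(1/p)}{k},\qquad n\ge C\kappa^2r\Big(r^2+\log\frac{kT}p\Big),\qquad \xi^2\ge1-\frac{10^{-8}}{\varrho^2r}.$$
*Then, with probability at least $1-p$,*
$$\operatorname{dist}(U_T,U^*)+\operatorname{dist}(V_T,V^*)\le\varepsilon+28\,\kappa\sqrt{r(1-\xi^2)}.$$

Appendix A derives this from an explicit version, which is proved in Appendix B.

The table compares Theorem 3.1 with the main-text theorem of Magakyan et al., omitting constants and logarithms. Each requirement and the error bound are at least as good as theirs, so Theorem 3.1 implies their theorem.

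| | Magakyan et al. | Theorem 3.1 |
|---|---|---|
| Large batch $N$ | $\varrho^4\min(\varrho^4r^2,rk)\,(dr/k+r^2)$ | $\max(\kappa^4,\gamma^2)\,r\,(dr/k+r^2)$ |
| Small batch $n$ | $\kappa^4r^3$ | $\kappa^2r^3$ |
| Largest allowed $1-\xi^2$ | $1/\big(\kappa^2\varrho^2r(1+rd/N)\big)$ | $1/(\varrho^2r)$ |
| Error after $\log(1/\varepsilon)$ rounds | $\varepsilon+\kappa^2r\sqrt{1-\xi^2}$ | $\varepsilon+\kappa\sqrt r\sqrt{1-\xi^2}$ |

The individual matrices are recovered as well. As in the proof of the corresponding corollary of Magakyan et al., we pair each core with the factors for which it was fitted.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, with probability at least $1-p$, every $i$ satisfies*
$$\|U_{T-1}\Lambda^i_TV_{T-1}^\top-M^i\|\le\|M^i\|\Big(3\varepsilon+31\,\kappa\sqrt{r(1-\xi^2)}\Big).$$

The proof is in Appendix B.4.

### 3.2 Multilinear Restricted Isometry Property

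For a tuple of matrices $X=(X^1,\dots,X^k)$, put $|X|=\max_i\|X^i\|$ and $|X|_F=\max_i\|X^i\|_F$. The gap between the empirical and the true inner product of two tuples is the bilinear form
$$\mathcal E(X,Y)=\frac1{kN}\sum_{i=1}^k\sum_{j=1}^N\langle G^i_j,X^i\rangle\langle G^i_j,Y^i\rangle-\frac1k\sum_{i=1}^k\langle X^i,Y^i\rangle.$$

**Proposition 3.3.** *Let $\Phi,\Psi$ be fixed multilinear maps with values in $(\mathbb R^{d\times d})^k$. Suppose that together they have at most six arguments, taken from normed spaces whose dimensions sum to at most $D\ge1$. Suppose also that $|\Phi(x)|_F,|\Psi(x')|_F\le1$ whenever every argument has norm at most $1$.*

*If $0<\delta\le1$ and $kN\delta^2\ge256D$, then with probability at least $1-e^{-kN\delta^2/64}$,*
$$|\mathcal E(\Phi(x),\Psi(x'))|\le\delta\qquad\text{for all such }x,x'.$$

The proof, in Appendix C, is a Chernoff bound followed by a net of constant radius.

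## 4 Discussion

The proof shows why CoAltMin contracts. In the update of $V$, the part of $M^i$ that $U_t$ misses is orthogonal to every direction in which the fit can move. It therefore affects the update only through the sampling error $\mathcal E$, which multiplies it by a small factor. The error in the cores is small for the same reason. The only term that sampling does not shrink is the dissimilarity $\beta$.

Like the original theorem, ours uses fresh small batches for the cores. We have not optimized the constants, and we do not claim that the dependence on $r$, $\kappa$ or $\gamma$ is optimal.

## Appendix A. Main Theorem

Write $e_t=\max\{\operatorname{dist}(U_t,U^*),\operatorname{dist}(V_t,V^*)\}$.

**Theorem A.1.** *Let $\delta,\delta'>0$, and suppose that*
$$\max\big\{\sqrt r\max(\kappa^2,\gamma)\,\delta,\ \ \sqrt r\,\kappa\,\delta',\ \ \varrho\beta\big\}\le10^{-4},\tag{2}$$
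$$kN\delta^2\ge2^{11}(dr+kr^2),\qquad n\delta'^2\ge2^{10}r^2.\tag{3}$$
*Put $q=300\sqrt r\,(\kappa^2\delta+\kappa\delta')$, so that $q\le0.06$. With probability at least $1-2e^{-kN\delta^2/64}-kTe^{-n\delta'^2/64}$,*
$$e_t\le\tfrac14q^t+14\kappa\beta\qquad\text{for all }0\le t\le T.$$

Theorem 3.1 follows by taking the largest $\delta,\delta'$ allowed by (2), since $q^T\le e^{-T}\le\varepsilon$.

**Comparison with the original explicit theorem.** Let $A=C_2(1+rd/N)$ and $\bar\delta=\max\{(\delta/50)^2,\delta/(50\sqrt k)\}$. The theorem in the appendix of Magakyan et al. assumes the same bound on $\delta$ as (2), together with
$$\beta\le\frac1{4\cdot10^4\kappa\varrho\sqrt{rA}},\quad \delta'\le\frac1{5\cdot10^5\kappa^2\sqrt r},\quad kN\ge\frac{2(dr+kr^2)}{c\bar\delta^2}\log\frac{9\sqrt r}{\bar\delta},\quad n\ge\frac{162r^2}{c\delta'^2}\log\frac{27}{\delta'}.$$
It bounds the sum of the two distances at time $T$ by
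$$\big(4\cdot10^4\sqrt r\,\kappa^2(\delta+\delta')\big)^T+8\cdot10^4\kappa^2\sqrt{rA}\,\beta,$$
with failure probability at most $C_1e^{-ckN\bar\delta^2/2}+2ke^{-dr}+3C_1kTe^{-cn\delta'^2/162}$. Here $c,C_1$ are the constants of a chi-square tail bound and $C_2$ is that of an upper isometry bound, so $c\le1\le C_1,C_2$.

These hypotheses imply (2). Since $\bar\delta\le\delta/50$ and $\log(27/\delta')\ge16$, they also give $kN\delta^2\ge5000(dr+kr^2)$ and $n\delta'^2\ge2592r^2$, which imply (3). Our bound on $2e_T$ is at most theirs term by term. So is our failure probability, because
$$2e^{-kN\delta^2/64}\le e^{-kN\delta^2/5000}\le e^{-ckN\bar\delta^2/2}.$$
Thus Theorem A.1 implies their explicit theorem too.

## Appendix B. Proof of Theorem A.1

Rescale so that $\max_i\|M^i\|=1$. Then $\sigma_r(M^i)\ge1/\kappa$ and $\sigma_r(\bar M)=1/\gamma$. Put $\eta=2\sqrt r\,\delta$ and $\eta'=2\sqrt r\,\delta'$. By (2), each of $\kappa^2\eta$, $\gamma\eta$ and $\kappa\eta'$ is at most $2\cdot10^{-4}$.

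If $\operatorname{dist}(U,U^i)\le a$ and $\operatorname{dist}(V,V^i)\le a$, then
$$\|(I-P_U)M^i\|,\ \|M^i(I-P_V)\|\le a\|M^i\|,\qquad\text{and hence}\qquad\|M^i-P_UM^iP_V\|\le2a\|M^i\|.\tag{4}$$

We begin with the only property of the large batches that we need. Let $M=(M^i)_i$. Let $\mathcal S_\ell$ be the set of tuples $(L_1\Theta^iL_2^\top)_i$ with $L_1,L_2\in\mathbb R^{d\times\ell}$ and $\Theta^i\in\mathbb R^{\ell\times\ell}$.

**Lemma B.1.** *With probability at least $1-2e^{-kN\delta^2/64}$,*
$$|\mathcal E(X,M-Y)|\le\eta\,|X|_F\,\big(|M-Y|+4\beta\big)\qquad\text{for all }X,Y\in\mathcal S_r.\tag{5}$$

*Proof.* The set $\mathcal S_{2r}\supseteq\mathcal S_r$ is the image of the trilinear map $\Phi(L_1,\Theta,L_2)=(L_1\Theta^iL_2^\top)_i$, whose arguments have total dimension $4(dr+kr^2)$. Give $L_1,L_2$ the spectral norm and $\Theta$ the norm $|\cdot|_F$, so that $|\Phi|_F\le1$ on the unit balls. Every $X\in\mathcal S_{2r}$ has a representation with $\|L_1\|,\|L_2\|\le1$ and $|\Theta|_F=|X|_F$: use orthonormal bases, padded with zero columns.

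Let $\Delta^i=M^i-P_{U^*}M^iP_{V^*}$. This tuple is not random, and $|\Delta|\le2\beta$ by (1) and (4). Apply Proposition 3.3 with $D=8(dr+kr^2)$, once with $\Psi=\Phi$ and, if $\Delta\ne0$, once with $\Psi(\tau)=\tau\Delta/|\Delta|_F$ for $\tau\in\mathbb R$. By homogeneity, with the stated probability,
$$|\mathcal E(X,H)|\le\delta|X|_F|H|_F\le\eta|X|_F|H|\qquad\text{for all }X\in\mathcal S_{2r},\ H\in\mathcal S_{2r}\cup\{\Delta\}.$$
The second inequality holds because each $H^i$ has rank at most $2r$. For $Y\in\mathcal S_r$ we have $M-Y-\Delta\in\mathcal S_{2r}$. Adding the bounds for $H=M-Y-\Delta$ and $H=\Delta$ gives (5). ∎

### B.1 Initialization

**Lemma B.2.** *If (5) holds, then $e_0\le1/4$.*

*Proof.* For unit vectors $u,v$, take $X^i=uv^\top$ for all $i$. Then $\mathcal E(X,M)=u^\top(\hat M-\bar M)v$, so (5) with $Y=0$ gives $\|\hat M-\bar M\|\le2\eta$. In particular $\sigma_r(\hat M)\ge1/\gamma-2\eta$. Since $U_0\Sigma_0=\hat MV_0$, (4) yields
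$$(1/\gamma-2\eta)\operatorname{dist}(U_0,U^*)\le\|(I-P_{U^*})U_0\Sigma_0\|\le\|(I-P_{U^*})\hat M\|\le\beta+2\eta.$$
By (2), $\operatorname{dist}(U_0,U^*)\le1/4$. Transposing gives the same bound for $V_0$. ∎

### B.2 Analysis of $\Lambda$ minimization

Define the core error and the projection residual by
$$E^i_t=\Lambda^i_{t+1}-U_t^\top M^iV_t,\qquad R^i_t=M^i-P_{U_t}M^iP_{V_t}.$$

**Lemma B.3.** *With probability at least $1-kTe^{-n\delta'^2/64}$,*
$$\|E^i_t\|\le\eta'\|R^i_t\|\qquad\text{for all }i\text{ and all }0\le t<T.\tag{6}$$

*Proof.* Fix $i,t$ and condition on $U_t,V_t$, which are independent of small batch $t$. Let $\mathcal E'$ be the form $\mathcal E$ for this batch of user $i$, so that it has one user and $n$ samples. Let $\mathcal L$ be the span of $M^i$ and all matrices $U_t\Theta V_t^\top$, with the Frobenius norm. Its dimension is at most $2r^2$.

Apply Proposition 3.3 with $\Phi=\Psi$ the inclusion map of $\mathcal L$ and $D=4r^2$. Except with probability $e^{-n\delta'^2/64}$, we get $|\mathcal E'(X,Y)|\le\delta'\|X\|_F\|Y\|_F$ for all $X,Y\in\mathcal L$.

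Take $X=U_tE^i_tV_t^\top$ and $R=R^i_t$. Both lie in $\mathcal L$, and $\langle X,R\rangle=0$. The least-squares residual is $M^i-U_t\Lambda^i_{t+1}V_t^\top=R-X$. By optimality of $\Lambda^i_{t+1}$, its empirical inner product with $X$ is zero. Therefore
$$\|X\|_F^2=\mathcal E'(X,R-X)\le\delta'\|X\|_F\big(\|R\|_F+\|X\|_F\big).$$
Since $R$ has rank at most $2r$, this gives $\|E^i_t\|\le\|X\|_F\le\frac{\delta'\sqrt{2r}}{1-\delta'}\|R\|\le\eta'\|R\|$. A union bound over $i,t$ finishes the proof. ∎

### B.3 Analysis of $U$, $V$ minimization

This step is deterministic. Since (5) is uniform in $X$ and $Y$, it applies to tuples that depend on the data.

**Lemma B.4.** *Suppose that (5) and (6) hold, $t<T$, and $e_t\le1/4$. Then $e_{t+1}\le qe_t+13\kappa\beta\le1/4$.*

*Proof.* Transposition preserves (5) and (6) and exchanges the two shared updates, so it suffices to treat $V_{t+1}$. Write $U,V,\Lambda^i,E^i,\hat V$ for $U_t,V_t,\Lambda^i_{t+1},E^i_t,\hat V_{t+1}$. Put $a=e_t+\beta\le1/2$. By the triangle inequality, (4) holds with this $a$.

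*The cores are well conditioned.* By (4) and (6), $\|E^i\|\le2\eta'a\le1/(4\kappa)$. The singular values of $U^\top M^iV=(U^\top U^i)\Sigma^i(V^{i\top}V)$ lie in $[(1-a^2)/\kappa,\,1]$. Hence
$$\sigma_r(\Lambda^i)\ge\frac1{2\kappa},\qquad\|\Lambda^i\|\le2.\tag{7}$$

*A basis of the target subspace.* Let $W=V^*(V^\top V^*)^{-1}$. Then $\|W\|\le2$, $V^\top W=I$, and $V^{*\top}(I-VW^\top)=0$. The last identity gives
$$K^i:=U^\top M^i-\Lambda^iW^\top=U^\top M^i(I-P_{V^*})(I-VW^\top)-E^iW^\top.$$
Since $\|M^i(I-P_{V^*})\|\le\beta$, we obtain
$$\|K^i\|\le b:=3\beta+4\eta'a\le4a.$$
Put $Z=\hat V-W$ and $z=\|Z\|$. The residual after the update is
$$F^i:=M^i-U\Lambda^i\hat V^\top=(I-P_U)M^i+U(K^i-\Lambda^iZ^\top),\qquad\text{so}\qquad|F|\le5a+2z.\tag{8}$$

*One normal equation.* Choose unit vectors $x\in\mathbb R^r$ and $v\in\mathbb R^d$ with $Z^\top v=zx$. Moving $\hat V$ in the direction $vx^\top$ moves the fitted matrices in the direction $X^i=U\Lambda^ixv^\top$. By optimality of $\hat V$, the empirical inner product of $X$ and $F$ is zero.

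Let $s=\big(\frac1k\sum_i\|\Lambda^ix\|^2\big)^{1/2}$. By (8) and Cauchy–Schwarz,
$$\mathcal E(X,F)=-\frac1k\sum_i\langle X^i,F^i\rangle=\frac1k\sum_i(\Lambda^ix)^\top\big(z\Lambda^ix-K^iv\big)\ge s^2z-sb.$$
On the other hand, $X$ and $M-F$ lie in $\mathcal S_r$, and $|X|_F\le2$. So (5) and (8) give $\mathcal E(X,F)\le2\eta(9a+2z)$. Since $s\ge1/(2\kappa)$ by (7), the two bounds combine to
$$z\le2\kappa b+8\kappa^2\eta\,(9a+2z).$$
As $16\kappa^2\eta\le1/2$, we may absorb the term in $z$ on the right:
$$z\le12\kappa\beta+(16\kappa\eta'+144\kappa^2\eta)\,a\le12\kappa\beta+qa\le qe_t+13\kappa\beta\le\tfrac14.$$

*Return to subspaces.* The matrix $V^\top\hat V=I+V^\top Z$ is invertible. So $\hat V$ has rank $r$ and the same column space as $V_{t+1}$. Finally, $V^*=WV^\top V^*=(\hat V-Z)V^\top V^*$, and therefore
$$\operatorname{dist}(V_{t+1},V^*)=\|(I-P_{V_{t+1}})ZV^\top V^*\|\le z.\qquad∎$$

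*Proof of Theorem A.1.* By Lemmas B.1 and B.3, both (5) and (6) hold with the stated probability. On that event, Lemmas B.2 and B.4 give by induction
$$e_t\le\frac{q^t}4+\frac{13\kappa\beta}{1-q}\le\frac{q^t}4+14\kappa\beta.\qquad∎$$

### B.4 Proof of Corollary 3.2

On the same event, (4) and (6) give, for $t<T$,
$$\|M^i-U_t\Lambda^i_{t+1}V_t^\top\|\le\|R^i_t\|+\|E^i_t\|\le2(1+\eta')(e_t+\beta)\|M^i\|\le(q^t+31\kappa\beta)\|M^i\|.$$
Take $t=T-1$ and use $q^{T-1}\le e^{1-T}\le3\varepsilon$. ∎

## Appendix C. Proof of Proposition 3.3

*A fixed pair.* Fix tuples $X,Y$ with $|X|_F,|Y|_F\le1$. Then $\mathcal E(X,Y)$ is an average of $kN$ independent terms. By polarization, each has the form
$$\zeta=\langle G,X^i\rangle\langle G,Y^i\rangle-\langle X^i,Y^i\rangle=\alpha_+(g_+^2-1)-\alpha_-(g_-^2-1),$$
where $g_\pm$ are standard Gaussians and $\alpha_\pm=\frac14\|X^i\pm Y^i\|_F^2$. Note that $\alpha_++\alpha_-\le1$.

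For a standard Gaussian $g$ and $|\lambda|\le1/4$,
$$\mathbb E\,e^{\lambda(g^2-1)}=e^{-\lambda}(1-2\lambda)^{-1/2}\le e^{2\lambda^2}.$$
Convexity of the exponential, with weights $\alpha_+$, $\alpha_-$ and $1-\alpha_+-\alpha_-$, gives $\mathbb E\,e^{\lambda\zeta}\le e^{2\lambda^2}$. This step does not need $g_+$ and $g_-$ to be independent. Chernoff's bound with $\lambda=\pm\delta/8$ now yields
$$\Pr\big(|\mathcal E(X,Y)|>\delta/2\big)\le2e^{-kN\delta^2/32}.\tag{9}$$

*All pairs.* By the usual volume comparison, the unit ball of an $m$-dimensional normed space contains a $\frac1{12}$-net of at most $25^m$ points. Choose such a net for each argument of the multilinear form $f(x,x')=\mathcal E(\Phi(x),\Psi(x'))$.

Let $S$ be the maximum of $|f|$ on the product of the unit balls, and $S'$ its maximum on the product of the nets. Replace the arguments one at a time by nearest net points. Each of the at most six replacements changes $f$ by at most $S/12$. Hence $S\le S'+S/2$, that is, $S\le2S'$. By (9) and a union bound,
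$$\Pr(S>\delta)\le2\cdot25^De^{-kN\delta^2/32}\le e^{4D-kN\delta^2/32}\le e^{-kN\delta^2/64}.\qquad∎$$
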